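\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\diag}{\operatorname{diag}}

\title{Exact Minimum Width of Leaky-ReLU Neural Networks\\ for Uniform Approximation when $d_x\ge(4+o(1))\,d_y$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep neural network has the universal approximation property (UAP) only if it is wide enough. For leaky-ReLU networks with $d_x$ inputs and $d_y$ outputs, Li, Duan, Ji and Cai expressed the minimum width for uniform approximation as $w_{\min}=\max(d_x,d_y)+\Delta(d_x,d_y)$, and left the topological term $\Delta$ undetermined. We prove that $\Delta(d_x,d_y)=d_y$, and hence $w_{\min}=d_x+d_y$, whenever $d_x\ge4d_y+C\log_2(2d_y)$, where $C$ is an absolute constant. No arithmetic condition on the dimensions is needed. The same value holds for ReLU, and the lower bound holds for every continuous monotone activation. The hard target functions come from a dilation-realization-desuspension approach, which turns an explicit class in $K$-theory into a map on a sphere.
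\end{abstract}

\section{Introduction}

Networks with one hidden layer and a continuous nonpolynomial activation approximate every continuous function on a compact set, provided that the layer may be arbitrarily wide \cite{Cyb,Les}. If the depth is unlimited instead, a bounded width suffices. The least such width, $w_{\min}$, depends on the input dimension $d_x$, the output dimension $d_y$ and the norm.

For $L^p$ norms the answer is known and is close to $\max(d_x,d_y)$ \cite{Park,Cai,Kim}. For the uniform norm, Hanin and Sellke \cite{HS} proved that width $d_x+d_y$ is enough. Li, Duan, Ji and Cai \cite{Li} and Hwang \cite{Hw} showed that, for leaky-ReLU, the problem is purely topological. In the notation of \cite{Li},
\[
w_{\min}=\max(d_x,d_y)+\Delta(d_x,d_y)
\]
is the least dimension in which diffeomorphisms, composed with linear maps on both sides, approximate all continuous functions.

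\begin{table}[ht]
\centering
\caption{Results on the minimum width for uniform approximation.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
References & Dimensions & Activation & Minimum width\\
\midrule
\cite{HS} & all & ReLU & $d_x+1\le w_{\min}\le d_x+d_y$\\
\cite{Li} & all & Leaky-ReLU & $w_{\min}=\max(d_x,d_y)+\Delta$\\
\cite{Hw} & all & Leaky-ReLU & $w_{\min}\le\max(2d_x+1,d_y)$\\
\cite{Hw} & $d_x=d_y=2$ & (Leaky-)ReLU & $w_{\min}=4$\\
\cite{Kim,Roc} & $d_y\le2d_x$ & (Leaky-)ReLU & $w_{\min}\ge\max(d_x,d_y)+1$\\
\cite{CW} & $d_y\le d_x\in\{2,3,4,7,8\}$ & (Leaky-)ReLU & $w_{\min}=d_x+d_y$\\
\midrule
Theorem \ref{main} & $d_x\ge4d_y+C\log_2(2d_y)$ & (Leaky-)ReLU & $w_{\min}=d_x+d_y$\\
Theorem \ref{explicit} & $d_x\ge8d_y+16\log_2d_y+150$ & (Leaky-)ReLU & $w_{\min}=d_x+d_y$\\
\bottomrule
\end{tabular}
\end{table}

Few values of $\Delta$ appear in the literature; see Table~\ref{tab}. The closest result is that of Chu and Weinkove \cite{CW}, who prove $\Delta=d_y$ for $d_y\le d_x$ when $\RP^{d_x-1}$ immerses in $\R^{d_x}$. This happens for five values of $d_x$. Here we prove $\Delta=d_y$ in every large input dimension, for all output dimensions up to about $d_x/4$. We call the construction the \emph{dilation-realization-desuspension approach}.

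\subsection{Contributions}
\begin{itemize}
\item[1.] Theorem~\ref{main} determines the minimum width for $d_x\ge4d_y+C\log_2(2d_y)$. Theorem~\ref{explicit} gives a smaller range with explicit constants.
\item[2.] Lemma~\ref{crit} reduces the lower bound to the existence of one map on a sphere with a prescribed effect on $K$-theory. Section~\ref{approach} constructs such maps without divisibility assumptions.
\end{itemize}

\subsection{Related work}

\textbf{Width bounds.} The passage from narrow networks to embeddings is taken from \cite{Li,Hw}. As in \cite{CW}, we study the odd map $G(x)-G(x')$ of an embedding $G$, and we change the number of outputs by appending coordinates of the target. The targets in \cite{Hw,CW} identify antipodal points of a sphere. Ours are normal coordinates of a framed submanifold.

\textbf{Hopf invariants and periodic homotopy.} The obstruction we use is the geometric Hopf invariant \cite{CR}, detected by the exterior square in the manner of Adams and Atiyah \cite{AA}. Stably trivial bundles were used to obstruct embeddings by Hsiang and Szczarba \cite{HSz}; ours comes from the reflection map into a Stiefel manifold \cite{Jam}. The treatment of odd $d_x$ adapts the classical device of raising embedding dimension by taking a cone. The periodicity maps between stunted projective spaces, and their use in unstable homotopy, go back to Mahowald \cite{Mah}. Lemma~\ref{lines} contains uniform versions of two known principles: vanishing lines are generic \cite{HPS}, and above a suitable line the Adams spectral sequence agrees with its $v_1$-localization \cite{Mil}.

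\subsection{Organization}
Section~\ref{results} states the main theorem and its reduction to homotopy theory. Section~\ref{approach} describes the construction and deduces the theorem. Section~\ref{output} treats small and large output dimensions, and Section~\ref{discussion} discusses what remains open. The appendix states the cited tools and proves all lemmas.

\section{Main results}\label{results}

A network of width $N$ and depth $L$ is a map $\R^{d_x}\to\R^{d_y}$ of the form
\[
f_L(x)=W_{L+1}\,\sigma\bigl(W_L\cdots\sigma(W_1x+b_1)\cdots+b_L\bigr)+b_{L+1},
\]
where each hidden layer has $N$ neurons and $\sigma$ acts on each coordinate. Write $\mathcal N_N(\sigma)$ for the set of these networks, of all depths. Leaky-ReLU is $\sigma(x)=x$ for $x>0$ and $\sigma(x)=ax$ for $x\le0$, with a fixed positive $a\ne1$. ReLU is the case $a=0$. Throughout, $\mathcal K\subset\R^{d_x}$ is compact with nonempty interior.

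\subsection{Main theorem}

\begin{definition}
Width $N$ has \emph{$C$-UAP} if $\mathcal N_N(\sigma)$ is uniformly dense in $C(\mathcal K,\R^{d_y})$. The least such $N$ is $w_{\min}$.
\end{definition}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. If
\[
d_x\ge4d_y+C\log_2(2d_y),
\]
then no continuous monotone activation has $C$-UAP at width less than $d_x+d_y$. For leaky-ReLU and for ReLU,
\[
w_{\min}=d_x+d_y .
\]
In particular, $\Delta(d_x,d_y)=d_y$ in this range.
\end{theorem}

Two points deserve attention. First, the theorem says that the simplest layout, with one neuron for each input and one for each output, cannot be narrowed by even one neuron. Second, the failure does not depend on depth: one target stays at a positive distance from all narrower networks.

\subsection{Proof ideas}

The upper bound $w_{\min}\le d_x+d_y$ is proved in \cite{HS} for ReLU and in \cite{Li} for leaky-ReLU. The lower bound has two parts:
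\begin{enumerate}
\item saving one neuron produces embeddings of codimension $d_y-1$;
\item a suitable map on a sphere rules out these embeddings.
\end{enumerate}

Call a pair $(d,m)$ \emph{compressible} if every continuous map from a compact subset of $\R^d$ to $\R^m$ is a uniform limit of the first $m$ coordinates of smooth injective immersions $\R^d\to\R^{d+m-1}$. Part 1 is the following known reduction.

\begin{lemma}\label{embed}
If a continuous monotone activation has $C$-UAP at some width less than $d_x+d_y$, then $(d_x,m)$ is compressible for every $m\ge d_y$.
\end{lemma}

For Part 2, and from now on, let $m=2l\ge4$ be even. For odd $q$ put
\[
P(q)=\RP^{q+m-1}/\RP^{q-1},\qquad X(q)=P(q)\wedge\CP^\infty_+ .
\]
For negative $q$ these are spectra; see Appendix~\ref{notation}. In each odd degree $d$, the complex $K$-homology group $K_dP(q)$ is cyclic of order $2^l$. Let $\cL$ be the Hopf line bundle on $\CP^\infty$. The slant product with $\cL^x$ turns a class $\phi\in K_dX(q)$ into a function
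\[
\Z\longrightarrow K_dP(q)\cong\Z/2^l,\qquad x\longmapsto\phi(x).
\]
We call $\phi$ \emph{detected} if $\phi(2)$ is a generator. A homotopy class of $X(q)$, or of a suspension of it, is detected if its image in $K$-homology is.

\begin{lemma}\label{crit}
Let $j\ge1$ be odd and let $n>2m+2j$ be even. Suppose that there is a detected map of spaces
\begin{equation}\label{z}
z:S^n\longrightarrow\Sigma^{m+j}X(j).
\end{equation}
Then neither $(n,m)$ nor $(n+1,m)$ is compressible.
\end{lemma}

The map $z$ yields a framed submanifold of codimension $m$ in $\R^n$, whose normal coordinates are the target function. An approximating embedding would make the stable class of this submanifold compatible with an exterior square. The exterior square replaces $\cL$ by $\cL^2$, and the value $\phi(2)$ measures the failure of compatibility.

\section{Dilation-realization-desuspension approach}\label{approach}

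We construct the map \eqref{z} in three steps.
\begin{itemize}
\item[1)] (\textbf{Dilation}) A power of the Bott class has the function $x^A$, which is even at $2$. We dilate it to the function that equals $(x/2)^A$ at even integers and $0$ at odd integers. The new class is detected, and it lives on a skeleton of height about $2m$.
\item[2)] (\textbf{Realization}) We realize this class by a stable map of high Adams filtration. This works from about $3m$ dimensions above the bottom cell.
\item[3)] (\textbf{Desuspension}) We use the filtration to obtain a map of spaces, although the target is only about $m$-connected. The total dimension is then about $4m$.
\end{itemize}

\subsection{Theory of the dilation-realization-desuspension approach}

Let $h$ be the largest odd integer that is at most $2m+4\log_2m+9$. Let $X'(q)$ be the $(q+h)$-skeleton of $X(q)$.

\begin{lemma}\label{dilate}
For odd $q$ and odd $d\ge1$, there is a $K_*$-linear map $K_*(\Sigma^{d-2}\CP^2)\to K_*X'(q)$ that commutes with the Adams operations $\psi^k$ for odd $k$, and sends the bottom cell to a detected class.
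\end{lemma}

This is Step 1. It rests on a $2$-adic estimate for sums of binomial coefficients. The splitting of the image of $J$ then gives a first version of Step 2. Homotopy groups of $X(q)$ are stable groups.

\begin{lemma}\label{realize}
Let $q$ be odd and $t$ even, with $t\ge2h+20$ and $q+t\ge1$. Then $\pi_{q+t}X(q)$ contains a detected class of Adams filtration at least $(t-h)/2-\log_2t-3$.
\end{lemma}

A class of high filtration lifts along a periodicity map $P(q+8i)\to P(q)$, which lowers $t$ by $8i$. A vanishing line of slope $1/6$ controls how far this can go.

\begin{lemma}\label{descend}
There is an absolute constant $C_1$ such that, if $q\ge1$ is odd, $t\ge2$ is even and $t\ge3m+C_1\log_2t$, then $\pi_{q+t}X(q)$ contains a detected class of Adams filtration at least $t/2-m-C_1\log_2t$.
\end{lemma}

For Step 3 we write the class as a long composite in which every map lies in Freudenthal's stable range.

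\begin{lemma}\label{desuspend}
There are an odd integer $j\ge1$ and a constant $C_2$, both independent of $m$, with the following property. If $t\le m+4s-C_2$, then every class in $\pi_{j+t}X(j)$ of Adams filtration at least $s$ is represented by a map of spaces $S^{m+2j+t}\to\Sigma^{m+j}X(j)$.
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

Put
\begin{equation}\label{nm}
m=\max(4,\,2\lceil d_y/2\rceil),\qquad n=2\lfloor d_x/2\rfloor .
\end{equation}
Take $j$ from Lemma~\ref{desuspend} and let $t=n-m-2j$. Since $m\le d_y+3$, and $t-4C_1\log_2t$ increases for large $t$, a sufficiently large $C$ ensures that
\begin{equation}\label{range}
t\ge3m+4C_1\log_2t+C_2 .
\end{equation}
Lemma~\ref{descend} gives a detected class in $\pi_{j+t}X(j)$ of filtration at least $s=t/2-m-C_1\log_2t$. Inequality \eqref{range} says exactly that $t\le m+4s-C_2$. So Lemma~\ref{desuspend} provides a detected map \eqref{z}.

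We have $n>2m+2j$ because $t>m$, and $d_x\in\{n,n+1\}$. By Lemma~\ref{crit}, $(d_x,m)$ is not compressible. Lemma~\ref{embed} gives the lower bound, and \cite{HS,Li} give the upper bound. \qed

\section{Effect of the output dimension}\label{output}

\subsection{The case of small $d_y$}

The constant $C$ is not computed. When $d_y$ is smaller, Lemmas~\ref{descend} and \ref{desuspend} can be skipped and all constants are explicit.

\begin{theorem}\label{explicit}
The conclusions of Theorem~\ref{main} hold if $d_x\ge8d_y+16\log_2d_y+150$.
\end{theorem}

\begin{proof}
With $m$ and $n$ as in \eqref{nm}, the hypothesis gives $n\ge8m+16\log_2m+84\ge4h+48$. Choose an odd $j\ge1$ with $n/2<m+2j\le n/2+4$. Then $t=n-m-2j\ge2h+20>m$, so Lemma~\ref{realize} gives a detected class in $\pi_{j+t}X(j)$. The space $\Sigma^{m+j}X(j)$ is $(m+2j-1)$-connected and $n\le2(m+2j)-1$. By Freudenthal's theorem the class is represented by a map \eqref{z}. Conclude as before.
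\end{proof}

For example, with $784$ inputs and $10$ outputs the minimum width is exactly $794$.

\subsection{The case of $d_y\ge d_x/4$}

Discarding outputs cannot increase the minimum width. Applying Theorem~\ref{main} to the largest admissible number of outputs therefore gives the following bound.

\begin{corollary}
For every continuous monotone activation and all $d_y\ge d_x/4$, we have $w_{\min}\ge\frac54d_x-O(\log d_x)$ as $d_x\to\infty$.
\end{corollary}

\section{Discussion}\label{discussion}

\textbf{Other architectures.} The lower bound uses the network only through Lemma~\ref{embed}. It applies to any model that is a uniform limit of smooth embeddings into $\R^N$ followed by affine maps. Augmented neural ODEs with affine input and output layers are an example.

\textbf{$L^p$ and uniform approximation.} In the range of Theorem~\ref{main}, leaky-ReLU networks of width $d_x$ are dense in $L^p$ \cite{Cai}. So each output is free in $L^p$ and costs one full neuron in the uniform norm.

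\textbf{The remaining range.} We do not determine $\Delta$ for $d_x/4\le d_y\le2d_x$, and we do not claim that the factor $4$ is optimal. Lemmas~\ref{descend} and \ref{desuspend} each require $t$ to be at least about $3m$, so a smaller factor by this route would need both to be improved.

\appendix

\section{Notations}\label{notation}

\textbf{Spectra.} Outside the proof of Lemma~\ref{crit} we work at the prime $2$. Spectra other than those built from periodic $K$-theory are bounded below and of finite type. Those with finite $2$-primary homology groups are given ordinary cell structures with finite skeleta. A spectrum is \emph{$b$-connective} if it has no cells below dimension $b$. The Spanier--Whitehead dual of $X$ is $X^\vee$.

\textbf{Adams filtration.} Let $H=H\mathbb F_2$, let $I$ be the fiber of $S^0\to H$, and let $I^s$ be its $s$-th smash power. A map into $X$ has filtration at least $s$ if it lifts to $I^s\wedge X$. A composite of $s$ maps that vanish on mod $2$ homology has this property. The map $I\to S^0$ is a $K$-equivalence.

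\textbf{Margolis homology.} The Steenrod operations $Q_0,Q_1,P_2^1$ have degrees $1,3,6$ and square to zero, so each defines a homology of $H^*X$. We call $X$ \emph{acyclic} if its $Q_0$- and $Q_1$-homology vanish. Both satisfy the K\"unneth formula, so the smash product of an acyclic spectrum with any spectrum is acyclic. The $Q_1$-homology of $I$ is one-dimensional, in degree $2$.

\textbf{Cited results.} We use the following facts.
\begin{itemize}
\item[(F1)] (Freudenthal.) A finite spectrum with cells in dimensions $b,\dots,2b-2$ is the suspension spectrum of a complex with the same cells. Every stable map from a complex of dimension at most $2b-1$ to a $(b-1)$-connected complex comes from a map of spaces.

\item[(F2)] (\cite[\S7]{Ad62}, with the Thom isomorphism and universal coefficients.) For $q\in\Z$, let $P_q^{q+k}$ be the Thom spectrum of $q$ times the tautological line bundle on $\RP^k$, so that $P(q)=P_q^{q+m-1}$. Let $q$ be odd. Then $K_{-1}P_q^\infty=\Z/2^\infty$, and $\psi^k$ acts trivially on it for odd $k$. The group $K_{-1}P_q^{q+2a-1}$ is its subgroup of order $2^a$. Even-degree $K$-homology vanishes for these spectra. The top cell of $P_q^{q+2a-1}$ defines the element of order $2$ in $K^0(P_q^{q+2a-1})\cong\Z/2^a$.

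\item[(F3)] (Adams's vanishing theorem \cite{Ad66}.) Let $X$ be $b$-connective with zero $Q_0$-homology. Then stage $4i$ of its minimal Adams tower, written $X\langle i\rangle$, is $(b+8i)$-connective. By comparison of resolutions, $I^{4i}\wedge X$ is the wedge of $X\langle i\rangle$ and suspensions of $H$.

\item[(F4)] (\cite{AD,MW}.) There is an absolute constant $c$ such that, for $X$ acyclic and $b$-connective, the Adams $E_2$-term vanishes in stem $d$ and filtration $s>(d-b)/5+c$. If the $P_2^1$-homology also vanishes, the same holds for $s>(d-b)/6+c$.

\item[(F5)] (\cite{Sto,Sin}.) In degrees below $2^k-1$, the mod $2$ cohomology of the $(2k-1)$-connected cover of $BU$ is generated by the fundamental class under products and Steenrod operations. The same holds for its loop space.

\item[(F6)] (Splitting of the image of $J$ \cite[Chapter V]{May}.) At $2$, the unit $Q_1S^0\to BO_\otimes$ lifts to a map with a section onto the fiber of $\psi^3/1:BO_\otimes\to BSpin_\otimes$. Hence, on a $4$-connected complex $Y$, every $\xi\in\widetilde{KO}(Y)$ with $\psi^3\xi=\xi$ is the pullback of the unit along a stable map $Y\to S^0$.
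\end{itemize}

\section{Proofs}

\subsection{Proof of Lemma \ref{embed}}

\begin{proof}
After adding unused neurons, the width is $N=d_x+d_y-1\ge\max(d_x,d_y)$. Let $f:Q\to\R^m$ be continuous on a compact set. Move $Q$ into $\mathcal K$ by an affine bijection, extend $f$, and approximate its first $d_y$ coordinates by a network.

Mollify $\sigma$ and add a small linear term, so that it becomes smooth with nowhere vanishing derivative. Perturb all weight matrices to full rank. These changes are as small as we wish on $Q$. Completing $W_{L+1}$ to an invertible $N\times N$ matrix gives a smooth injective immersion $\R^{d_x}\to\R^N$. Finally, insert smooth approximations of the other $m-d_y$ coordinates of $f$ after the first $d_y$ coordinates.
\end{proof}

\subsection{Proof of Lemma \ref{crit}}

\begin{proof}
Write $m+j=2r+1$ and $P=P(j)=\RP^{2r}/\RP^{j-1}$. Note that $n>4r$.

\emph{Step 1: a map into an $m$-fold suspension.}
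The map $B(\Z/2^\infty)\to\CP^\infty$ is an isomorphism on mod $2$ homology. The reduced homology of $P$ is a finite $2$-group. So
\[
\Sigma^{2r+1}P\wedge B(\Z/2^\infty)_+\longrightarrow\Sigma^{2r+1}X(j)
\]
is a homology equivalence of simply connected spaces. By compactness, $z$ lifts to $\Sigma^{2r+1}P\wedge B_+$, where $B$ is an even-dimensional skeleton of some lens space $B(\Z/2^k)$. Thus $B$ is finite and has the rational homology of a point. We keep the names $z$ and $\cL$.

Let $\varrho_x$ be the reflection of $\R^{2r+1}$ that reverses the line $x\in\RP^{2r}$. The frame $\varrho_x(e_{j+1}),\dots,\varrho_x(e_{2r+1})$ is constant for $x\in\RP^{j-1}$. Its orthogonal complement is therefore a bundle $\zeta$ of rank $j$ on $P$, and
\[
\zeta\oplus\R^m=\R^{2r+1},\qquad \zeta\oplus\R^{m-1}=p^*TS^{2r}.
\]
Here $p(x)=\varrho_x(e_{2r+1})$ is the collapse onto the top cell. Put $Y=\operatorname{Th}(\zeta)\wedge B_+$ and $T=\Sigma^{m-1}Y$. Then
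\begin{equation}\label{split}
\Sigma T=\Sigma^mY=\Sigma^{2r+1}P_+\wedge B_+\simeq(\Sigma^{2r+1}B_+)\vee(\Sigma^{2r+1}P\wedge B_+).
\end{equation}
Let $\alpha:S^n\to\Sigma^mY$ be $z$ followed by the inclusion of the second summand. Let $\alpha':S^{n-1}\to T$ be the corresponding \emph{stable} map, and let $Z$ be its cofiber. The rational homology of $Z$ lies in degrees $2r$ and $n$.

\emph{Step 2: an $e$-invariant.}
Since $n$ is even, every $u\in\widetilde K^0(T)$ extends over $Z$. Let $\ch_n$ be the component of the Chern character in cohomological degree $n$. The value of $\ch_n$ on an extension is a well-defined element $e(u)\in\Q/\Z$, additive in $u$.

The stable trivialization of $TS^{2r}$ gives a $K$-theory Thom class $U$ with $\psi^2U=2^rU$. The Euler number of $S^{2r}$ is $2$, so $U^2=2v$, where $v$ is a generator from the top cell of the Thom space. The $K$-theory of this space is torsion-free, so $\lambda^2U=(U^2-\psi^2U)/2=v-2^{r-1}U$. Pulling back to $T$ gives
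\[
\lambda^2(U\cL)=v\cL^2-2^{r-1}U\cL^2 .
\]
Each class $U\cL^x$ comes from the first summand of \eqref{split}. The projection to that summand kills $\alpha'$, and the summand has rational homology in one degree only. Hence $U\cL^x$ has an extension with $\ch_n=0$.

The class $v\cL^2$ is the class $\gamma\otimes\cL^2$ on the second summand, where $\gamma\in\widetilde K^0(P)$ comes from the top cell. As $P$ is rationally trivial, $\gamma$ is the Bockstein of a unique
\[
\bar\gamma\in\widetilde K^{-1}(P;\Q/\Z)=\operatorname{Hom}(K_{-1}P,\Q/\Z).
\]
By (F2), $\bar\gamma$ has order $2$. The $e$-invariant of a Bockstein is, up to sign, evaluation on the Hurewicz image. So $e(v\cL^2)=\pm\bar\gamma(\phi(2))=1/2$, where $\phi$ is the image of $z$. Therefore
\begin{equation}\label{half}
e\bigl(\lambda^2(U\cL)\bigr)=1/2 .
\end{equation}

\emph{Step 3: a consequence of compressibility.}
Let $\Z/2$ exchange the factors of smash squares. We show that if $(n,m)$ or $(n+1,m)$ is compressible, then
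\begin{equation}\label{diag}
\diag\circ\,\alpha'=(\alpha'\wedge\alpha')\circ\diag:\ S^{n-1}\longrightarrow T\wedge T
\end{equation}
in the $\Z/2$-equivariant stable category.

Write $\R^k_-$ for $\R^k$ with the sign action and $S^k_-$ for its compactification. Sum and difference identify $\R^k\times\R^k$ with $\R^k\oplus\R^k_-$. After suspension by $S^1\wedge S^n_-$, the two sides of \eqref{diag} become maps
\[
\kappa_1,\kappa_2:S^n\wedge S^n_-\longrightarrow S^m\wedge S^{m+n-1}_-\wedge Y\wedge Y .
\]
Here $\kappa_1$ is $\Sigma^m\diag_Y\circ\,\alpha$ smashed with the inclusion $S^n_-\subset S^{m+n-1}_-$. The map $\kappa_2$ is $\alpha\wedge\alpha$ followed by the inclusion $S^m_-\subset S^{m+n-1}_-$.

By the Pontryagin--Thom construction, $\alpha$ is represented by a compact framed submanifold $F\subset\R^n$, with tubular neighborhood $M=F\times D^m$, and a map $y:F\to Y$ equal to the base point near $\partial F$. Extend $y$ to $M$ by projection, and let $f:M\to D^m$ be the other projection.

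We use the same construction equivariantly. Let $Q$ be a compact invariant domain in a representation $V$, and let $(\Psi,\eta):Q\to V'\times(Y\wedge Y)$ be equivariant. Call it \emph{admissible} if at each boundary point $\Psi\ne0$ or $\eta$ is the base point. It then defines a class $S^V\to S^{V'}\wedge Y\wedge Y$. The class is unchanged by admissible homotopies, and by removing a part of $Q$ on which $\Psi\ne0$ or $\eta$ is the base point. Below, $\eta=y(x)\wedge y(x')$.

\emph{The case $(n,m)$.} Choose an injective immersion $G:\R^n\to\R^{m+n-1}$ whose first $m$ coordinates are within $1/4$ of $f$ on $M$. On $Q=M\times M$ put
\[
\Psi(x,x')=\bigl(f(x)+f(x'),\ G(x)-G(x')\bigr).
\]
Its first $2m$ coordinates are within $1/2$ of $(f(x)+f(x'),f(x)-f(x'))$. This vector has norm at least $1$ where $|f(x)|=1$ or $|f(x')|=1$. So the straight homotopy from $\Psi$ to $(f(x)+f(x'),f(x)-f(x'),0)$ is admissible, and $(\Psi,\eta)$ represents $\kappa_2$.

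Since $G$ is injective, all zeros of $\Psi$ lie on the diagonal. Restrict to a thin tube of pairs $(x+w,x-w)$ and linearize in $w$. As $G$ is an immersion, this is admissible and gives $(2f(x),2\,dG_xw)$ with $\eta=y(x)\wedge y(x)$. The injections $dG_x$ are defined for all $x$ in the contractible space $\R^n$, so they deform to the standard inclusion. Thus $(\Psi,\eta)$ also represents $\kappa_1$.

\emph{The case $(n+1,m)$.} Identify $\R^n$ with the unit sphere of $\R^{n+1}$ minus a point. On the cone over $M$, take the target $\rho x\mapsto\rho f(x)$, $0\le\rho\le1$. Choose an injective immersion $G:\R^{n+1}\to\R^{m+n}$ whose first $m$ coordinates are within $1/4$ of it.

Give $Q=M\times M\times[-1,1]$ the involution $(x,x',s)\mapsto(x',x,-s)$. With $\rho=\min(1,1+s)$ and $\rho'=\min(1,1-s)$, put
\begin{align*}
\Psi&=\bigl(\rho'f(x)+\rho f(x'),\ G(\rho x)-G(\rho'x')\bigr),\\
\Psi'&=\bigl(\rho'f(x)+\rho f(x'),\ (\rho f(x)-\rho'f(x'),0)+s\epsilon\bigr).
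\end{align*}
Here $\epsilon=(\epsilon_1,\epsilon_2)\in\R^m\times\R^n$ satisfies $|\epsilon|<1/4$ and $\epsilon_2\ne0$, and lies outside the set
\[
\{-(f(x),0)-\tau(G(x)-G(0)):x\in M,\ \tau\ge0\}.
\]
This set has measure zero, since it is a smooth image of dimension $n+1<m+n$.

The straight homotopy from $\Psi$ to $\Psi'$ is admissible. On the faces $s=\pm1$, this follows from the injectivity of $G$ and the choice of $\epsilon$. Where $|f(x)|=1$ or $|f(x')|=1$, it follows as before from
\[
|\rho'f(x)+\rho f(x')|^2+|\rho f(x)-\rho'f(x')|^2=(\rho^2+\rho'^2)\bigl(|f(x)|^2+|f(x')|^2\bigr)\ge1 .
\]
The zeros of $\Psi'$ have $s=0$. Near them it deforms to $(f(x)+f(x'),f(x)-f(x'),s\epsilon_2)$, so it represents $\kappa_2\wedge S^1_-$. The zeros of $\Psi$ have $s=0$ and $x=x'$. Linearizing there gives the injections $(w,s)\mapsto dG_x(2w+sx)$, for $w$ tangent to the sphere at $x$. They are defined over the contractible punctured sphere, so $\Psi$ represents $\kappa_1\wedge S^1_-$. This proves \eqref{diag} in both cases.

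\emph{Step 4: the contradiction.}
By \eqref{diag}, the composite $T\to T\wedge T\to Z\wedge Z$ kills $\alpha'$. It therefore extends to an equivariant stable map $\delta:Z\to Z\wedge Z$. Let $u$ be an extension of $U\cL$ with $\ch_nu=0$. Let $u\boxtimes u$ be its equivariant external square \cite{At}, defined on finite spectra by Bott periodicity. The action on $Z$ is trivial, so
\[
\delta^*(u\boxtimes u)=u_++u_-\chi ,
\]
where $\chi$ is the sign character and $u_\pm\in K^0(Z)$. The restriction of $u_-$ to $T$ is $\lambda^2(U\cL)$.

Forgetting the action gives $\ch_n(u_++u_-)=0$, because the rational homology of $Z\wedge Z$ lies in degrees $4r$, $2r+n$ and $2n$. Passing to geometric fixed points and evaluating the character at the involution gives $u_+-u_-=\delta_0^*\psi^2u$ in $K^0(Z)[1/2]$, where $\delta_0:Z\to Z$ is induced by $\delta$. Hence $\ch_n(u_+-u_-)=2^{n/2}\delta_0^*\ch_nu=0$. It follows that $\ch_nu_-=0$, contrary to \eqref{half}.
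\end{proof}

\subsection{Proof of Lemma \ref{dilate}}

\begin{proof}
Use the basis of $K_0(\CP^\infty)$ dual to the powers of $\cL-1$. It identifies $K_dX(q)$ with the finite sums $\phi(x)=\sum_ic_i\binom xi$, $c_i\in K_dP(q)$. By Mahler's theorem, these are exactly the functions that are periodic modulo a power of $2$. For odd $k$, the operation $\psi^k$ is determined by $(\psi^k\phi)(kx)=\psi^k(\phi(x))$. It therefore commutes with the dilation
\[
(D\phi)(x)=\begin{cases}\phi(x/2),&x\text{ even},\\0,&x\text{ odd}.\end{cases}
\]

Write $d=2A-1$. The tensor product of line bundles on $(S^2)^{A-1}\times\CP^2$ gives a stable map $\Sigma^{2A-2}\CP^2\to\CP^\infty_+$. It sends the two $K$-homology generators to $x^A$ and $x^{A-1}\binom x2$. Multiply by a generator of $K_{-1}P(q)$, which is invariant by (F2), and apply $D$. We obtain a map $K_*(\Sigma^{d-2}\CP^2)\to K_*X(q)$ commuting with the operations. The image of the bottom cell is detected, because $D(x^A)$ has the value $1$ at $2$.

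The spectrum $X(q)/X'(q)$ has integral homology only in odd degrees, so $K_dX'(q)\to K_dX(q)$ is injective. It remains to show that our two classes lie in its image.

Let $p$ be a polynomial with integer coefficients. The coefficient of $\binom xi$ in $Dp$ is $(-1)^i\sum_y\binom i{2y}p(y)$. The polynomials
\[
S_i(\tau)=\sum_y\binom i{2y}(1+\tau)^y
\]
have degree at most $i/2$ and satisfy $S_0=S_1=1$ and $S_i=2S_{i-1}+\tau S_{i-2}$. By induction, the coefficient $\sum_y\binom i{2y}\binom yk$ of $\tau^k$ has $2$-adic valuation at least $i-2k-1$. Now $p(y)$ is an integer combination of the polynomials $k!\binom yk$, and $k!$ has valuation at least $k-\log_2(k+1)$. So the $i$-th coefficient of $Dp$ has valuation at least
\[
\min_{0\le k\le i/2}\bigl(i-k-1-\log_2(k+1)\bigr)\ge i/2-\log_2(i+2).
\]

For each of our two classes, the valuation $\nu$ of $c_i$ is thus at least $i/2-\log_2(i+2)-1$. If $c_i\ne0$ in $\Z/2^l$, then $\nu\le l-1$. This gives $i\le m+2\log_2(i+2)$, and hence $i+2\le4m$. By (F2), the term $c_i\binom xi$ comes from $P_q^{q+2(l-\nu)-1}\wedge\CP^i_+$. The dimension of this subcomplex exceeds $q$ by the odd number
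\[
2(l-\nu)-1+2i\le2l+2\nu+3+4\log_2(i+2)\le2m+4\log_2m+9 .
\]
So the subcomplex lies in $X'(q)$.
\end{proof}

\subsection{Proof of Lemma \ref{realize}}

\begin{proof}
Put $d=q+t$ and $W=\Sigma^dX'(q)^\vee$. Its cells lie in dimensions $t-h,\dots,t$, so $W$ is a space by (F1). Let $M=(\Sigma^{-2}\CP^2)^\vee$, with the map $M\to S^0$ dual to the bottom cell. Lemma~\ref{dilate} gives a class $W\to KU\wedge M$ fixed by $\psi^3$ and $\psi^{-1}$.

By Wood's theorem $KO\wedge M\simeq KU$, so the Hopf map acts as zero on $KO\wedge M$. The Bott exact sequence then shows that complexification identifies $[W,KO\wedge M]$ with the $\psi^{-1}$-invariants in $[W,KU\wedge M]$. Our class therefore lifts to the fiber $E$ of
\[
\Theta=(\psi^3-1)\wedge1:KO\wedge M\longrightarrow KO\wedge M .
\]
Let $E_k$ be the fiber of $\Theta$ on the $2k$-connective cover, and let $J_k=\Omega^\infty E_k$. The cofiber of $E_k\to E$ has homotopy only in degrees at most $2k-2$. So the class lifts to a map of spaces $W\to J_{k_1}$, where $k_1=\lfloor(t-h)/2\rfloor$.

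The space $J_k$ fibers over the $(2k-1)$-connected cover of $BU$, and the fiber is the loop space of that cover. Since $\psi^3\wedge1$ is an automorphism, $\Theta$ is even on $\pi_{2k}\cong\Z_{(2)}$. Hence the mod $2$ fundamental class of the fiber extends to $J_k$. By (F5) and the Leray--Hirsch argument, $H^*(J_k;\mathbb F_2)$ is generated below degree $2^k-1$, under products and Steenrod operations, by two classes of degrees $2k-1$ and $2k$. Both vanish on the $2k$-connected space $J_{k+1}$. Thus $J_{k+1}\to J_k$ is zero on reduced mod $2$ homology below degree $2^k-1$.

Let $k_0=\lceil\log_2(2t+2)\rceil$. The hypothesis on $t$ gives $6\le k_0\le k_1$. Factor $W\to J_{k_0}$ through the skeleta
\[
J_{k_1}^{(t)}\longrightarrow J_{k_1-1}^{(t+1)}\longrightarrow\cdots\longrightarrow J_{k_0}^{(t+k_1-k_0)} .
\]
Their dimensions are at most $2t<2^{k_0}-1$, so every arrow vanishes on reduced mod $2$ homology. The stable map $W\to J_{k_0}$ therefore has filtration at least $k_1-k_0\ge(t-h)/2-\log_2t-3$.

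The composite $J_{k_0}\to E\to KO\wedge M\to KO$ is fixed by $\psi^3$. By (F6) it comes from a stable map $J_{k_0}\to S^0$. The dual of $W\to J_{k_0}\to S^0$ is a class in $\pi_dX'(q)$ with at least the stated filtration. Its image in $K$-homology is the detected class of Lemma~\ref{dilate}.
\end{proof}

\subsection{Two vanishing lines and a periodicity map}

\begin{lemma}\label{lines}
There are absolute constants $r_0,c_0,c_1$ with the following properties.
\begin{itemize}
\item[(a)] Let $X$ be acyclic and $b$-connective. Then $\pi_d(I^{s+r_0}\wedge X)\to\pi_d(I^s\wedge X)$ is zero whenever $s\ge0$ and $s\ge(d-b)/6+c_0$.
\item[(b)] Let $X$ be acyclic, let $Y$ be $b$-connective, and let $V$ be finite of dimension at most $d$, where $d\ge b$. If $V\to X$ has filtration at least $(d-b)/5+c_1$, then its composite with any map $X\to Y$ is zero.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following observation twice.
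\begin{quote}
$(*)$ If the Adams $E_2$-term of $X$ vanishes in stem $d$ and all filtrations above $s$, then $\pi_d(I^{s+1}\wedge X)\to\pi_d(I^s\wedge X)$ is zero.
\end{quote}
Indeed, for $i>s$, an element of $\pi_d(I^i\wedge X)$ gives a $d_1$-cycle, which is a boundary. So the element can be changed, without changing its image in $I^{i-1}\wedge X$, to one that lifts to $I^{i+1}\wedge X$. By iteration, the image in $\pi_d(I^s\wedge X)$ has infinite filtration and is zero.

(a) We follow the argument of \cite{HPS}. Consider the finite spectra $F$ for which (a) holds with $X\wedge F$ in place of $X$, with constants depending only on $F$. This class is closed under shifts and retracts. It is closed under cofibers by the long exact sequence, where the two values of $r_0$ add.

It contains the complex $DA(1)$ \cite{Mat}, whose cohomology is the double of $A(1)$. This cohomology is concentrated in even degrees and has zero $P_2^1$-homology. The coproduct of $P_2^1$ is $P_2^1\otimes1+Q_1\otimes Q_1+1\otimes P_2^1$, and $Q_1$ vanishes on $DA(1)$. So $X\wedge DA(1)$ has zero $P_2^1$-homology, and (F4) and $(*)$ apply. Since $DA(1)$ has nonzero rational homology, the thick subcategory theorem \cite{HoS} shows that the class contains $S^0$.

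(b) Let $A_1$ be a complex with cohomology $A(1)$ \cite{DM}. It is acyclic, with cells in dimensions $0,\dots,6$. Let $G$ be the cofiber of the projection $A_1^\vee\to S^0$, so $G$ is $(-5)$-connective. The map $S^0\to G$ vanishes on homology and lifts to $g:S^0\to I\wedge G$. Compare the cofiber sequences
\[
S^0\to G\to\Sigma A_1^\vee,\qquad I\wedge G\to G\to H\wedge G .
\]
Both give short exact sequences in homology with acyclic middle term. Hence $g$ is an isomorphism on $Q_0$- and $Q_1$-homology. In particular it is injective on homology, and its cofiber $M_1$ is acyclic and $(-5)$-connective.

The cofiber $M_u$ of $g^{\wedge u}$ has a filtration, short exact in homology, with quotients $I^i\wedge G^{\wedge i}\wedge M_1$ for $0\le i<u$. In positive filtration, smashing with $I^i$ lowers the $E_2$-term by $i$. Smashing with $G^{\wedge i}$ lowers connectivity by at most $5i$. These effects cancel in the first bound of (F4). So for $b'$-connective $Y'$, the $E_2$-term of $Y'\wedge M_u$ vanishes in stem $1$ and all positive filtrations above $(6-b')/5+c$, for every $u$.

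Take $Y'=Y\wedge V^\vee$ and $b'=b-d$. Represent the given map by $x\in\pi_0(I^s\wedge X\wedge V^\vee)$. Applying $g^{\wedge u}$ adds $u$ to the filtration and lowers connectivity by at most $5u$. Since $u-5u/6\to\infty$, part (a) shows that for large $u$ the result vanishes after $r_0$ of the first $s$ factors $I$ are mapped to $S^0$. So the image of $x$ in $\pi_0(I^{s-r_0}\wedge Y')$ comes from $\pi_1(I^{s-r_0}\wedge Y'\wedge M_u)$. If $c_1\ge r_0+c+3$, then $(*)$ shows that it vanishes in $\pi_0(I^{s-r_0-1}\wedge Y')$, and hence in $\pi_0Y'$.
\end{proof}

\begin{lemma}\label{period}
For odd $q$ and $i\ge0$, there are a $K$-equivalence $\omega:P(q+8i)\to P(q)\langle i\rangle$ and a cofiber sequence
\[
P(q+8i)\xrightarrow{(\omega,\,\mathrm{unit})}P(q)\langle i\rangle\vee\bigl(H\wedge P(q+8i)\bigr)\longrightarrow\Gamma
\]
in which $\Gamma$ is acyclic and $(q+8i)$-connective.
\end{lemma}

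\begin{proof}
The spectra $P(q)$, $P_q^\infty$ and $P_{q+m}^\infty$ have zero $Q_0$-homology. Multiplication by $2^{4i}$ on $P_q^\infty$ lifts to $P_q^\infty\langle i\rangle$. By (F3), the lift factors through the quotient $P_{q+8i}^\infty$. On $K_{-1}$ the quotient map is onto with kernel of order $2^{4i}$, by (F2). So the resulting map $P_{q+8i}^\infty\to P_q^\infty\langle i\rangle$ is a $K$-equivalence. Restricting it gives
\[
\omega':P(q+8i)\longrightarrow I^{4i}\wedge P_q^\infty ,
\]
which on $K_{-1}$ is an isomorphism onto the subgroup of order $2^l$.

Project to $I^{4i}\wedge P_{q+m}^\infty$. By (F3) this is the wedge of a $(q+m+8i)$-connective spectrum and a wedge $H'$ of suspensions of $H$. For dimensional reasons, the composite factors through $H'$. The boundary map $H'\to\Sigma I^{4i}\wedge P(q)$ vanishes on homology. A map from $H$ to a bounded-below spectrum of finite type with this property is null \cite{Mar}. So $H'$ lifts to $I^{4i}\wedge P_q^\infty$. After we subtract from $\omega'$ a map through $H'$, which does not affect $K$-homology, it lifts to $I^{4i}\wedge P(q)$. Its projection to $P(q)\langle i\rangle$ is a $K$-equivalence $\omega$.

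The $Q_1$-homology of $P(q)$ has rank two, in degrees $q+1$ and $q+m-2$, because $Q_1x^k=kx^{k+3}$ in $H^*(\RP^\infty)$ and its Thom modules. So the source and target of $\omega$ have $Q_1$-homology of rank two in the same degrees. Their Morava $K(1)$-homology also has rank two, by (F2). Hence their $v_1$-Bockstein spectral sequences have no differentials after $Q_1$. For each of them, $k(1)_*$ modulo torsion is a free $\mathbb F_2[v_1]$-module whose reduction modulo $v_1$ is naturally the $Q_1$-homology of $H_*$. The map $\omega$ is injective on these modules, which have equal finite dimensions in each degree. So it is bijective, and $\omega$ is an isomorphism on $Q_1$-homology.

The unit makes the first map in the statement injective on homology. The long exact sequences in Margolis homology now show that $\Gamma$ is acyclic. Its connectivity follows from (F3).
\end{proof}

\subsection{Proof of Lemma \ref{descend}}

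\begin{proof}
Let $i=\lceil(2h+20)/8\rceil$. Apply Lemma~\ref{realize} with $q-8i$ and $t+8i$ in place of $q$ and $t$. Since $m\le t$ and $h=2m+O(\log m)$, we obtain a detected class in $\pi_{q+t}X(q-8i)$ of filtration at least $4i+s$, where $s$ is an integer with
\[
s\ge t/2-m-c_2\log_2t
\]
and $c_2$ is absolute. For large $C_1$, the hypothesis on $t$ gives $s-r_0\ge t/6+c_0$.

Lift the class to $I^s\wedge P(q-8i)\langle i\rangle\wedge\CP^\infty_+$. Let $\Gamma$ be the cofiber in Lemma~\ref{period} for $q-8i$. Then $\Gamma\wedge\CP^\infty_+$ is acyclic and $q$-connective. By Lemma~\ref{lines}(a), the image of the class in $I^{s-r_0}\wedge\Gamma\wedge\CP^\infty_+$ is zero. So the class lifts along $\omega$ to $\pi_{q+t}(I^{s-r_0}\wedge X(q))$.

The lift is detected, because $\omega$ is a $K$-equivalence and commutes with the slant product by $\cL^2$. Its filtration is at least $s-r_0\ge t/2-m-C_1\log_2t$.
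\end{proof}

\subsection{Proof of Lemma \ref{desuspend}}

\begin{proof}
Fix an integer $u\ge\max(1,5c_1/4)$. Put $j=8u+1$, $C_2=16u$ and $b=m+2j$. The spectrum $Z_i=\Sigma^{m+j}P(j)\langle i\rangle$ is $(b+8i)$-connective. Let $R_i$ be its skeleton of dimension
\[
n_i=b+m+16i .
\]
Then $R_0=\Sigma^{m+j}P(j)$, and our choice of $j$ gives
\begin{equation}\label{stable}
n_i\le n_{i+u}=2(b+8i)-2 .
\end{equation}
By (F1), every $R_i$ is a space.

We claim that $R_{i+u}\to Z_{i+u}\to Z_i$ lifts to $R_i$. The source of $\Sigma^{m+j}\omega$ in Lemma~\ref{period} has dimension $b+8i+m-1\le n_i$. So the quotient map $Z_i\to Z_i/R_i$ kills $\Sigma^{m+j}\omega$, and it factors through the acyclic spectrum $\Sigma^{m+j}\Gamma$. The quotient is $n_i$-connective, and $R_{i+u}$ has dimension at most $n_i+16u$. The map $R_{i+u}\to Z_i$ has filtration at least $4u\ge16u/5+c_1$. By Lemma~\ref{lines}(b), its composite with the quotient map is zero. This proves the claim. By \eqref{stable} and (F1), the lift $R_{i+u}\to R_i$ is a map of spaces.

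We may assume $s\ge0$. Let $k$ be the largest multiple of $u$ with $4k\le s$. Then $16k\ge4s-C_2$, so $b+t\le n_k$. The suspended class lifts to $Z_k\wedge\CP^\infty_+$, and by cellular approximation to $R_k\wedge\CP^\infty_+$. This space is $(b+8k-1)$-connected, so the lift is a map of spaces by \eqref{stable} and (F1). The composite
\[
S^{b+t}\longrightarrow R_k\wedge\CP^\infty_+\longrightarrow R_{k-u}\wedge\CP^\infty_+\longrightarrow\cdots\longrightarrow R_0\wedge\CP^\infty_+=\Sigma^{m+j}X(j)
\]
is a map of spaces that represents the given class.
\end{proof}

\end{document}
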